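\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\dis}{\mathrm{DIS}}
\newcommand{\errbar}{\overline{\err}}
\newcommand{\Zt}{\tilde{Z}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Nh}{\widehat{N}}

\begin{document}

\begin{center}
{\LARGE\bf A Short and Elementary Analysis of Active Cover}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the generalization theorem for \textsc{Active
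Cover}, the agnostic active learning algorithm of Huang, Agarwal, Hsu,
Langford and Schapire. The proof has three features: 1) It covers all
of their parameter settings and epoch schedules, with a slightly better
constant. 2) It replaces their three-part induction by one linear
inequality in one unknown. 3) Its only tail bound is Markov's
inequality. Their label complexity theorem follows in a few more lines.
\end{abstract}

\section{Introduction}

Why does an active learner generalize when it makes up most of its
labels?

\textsc{Active Cover} (\textsc{AC}), due to \citet{Huang15}, saves
labels in two ways. Where all empirically good classifiers agree, it
trains on their prediction, as do the algorithm of \citet{DHM07} and
Oracular CAL~\citep{Hsu10}. Elsewhere it queries at random and corrects
by importance weighting~\citep{BDL09}, with probabilities as small as a
family of variance constraints allows. The main theorem about
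\textsc{AC} says that the best classifier is never discarded, and that
every retained classifier has small regret, at a rate set by the noise
inside the disagreement region.

The difficulty is a circularity. The accuracy of the regret estimates
depends on their variance, while the variance constraints are written
in terms of earlier regret estimates. \citet[Section~7 and
Appendices~A--C]{Huang15} resolve this by induction over epochs, in the
manner of the contextual bandit analysis of \citet{Agarwal14}. Their
induction carries three numerical inequalities and rests on two
propositions and eight lemmas. It starts from a version of Freedman's
inequality that adapts to both variance and range, and then removes
three square-root terms with one lemma each. We know of no other proof
of the theorem.\footnote{\citet{Huang15} cite a simplified treatment of
Oracular CAL by Chicheng Zhang, a personal communication that we have
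not seen. That algorithm queries the whole disagreement region, so it
has no variance constraints.}

In Section~\ref{sec:analysis}, we write the circularity as an
inequality and solve it. Let $\rho$ be the largest amount by which the
error of a cumulative regret estimate exceeds half of the regret being
estimated, over all classifiers \emph{and all epochs so far}. The
definition of $\rho$ alone bounds the earlier regrets that enter the
variance, and does so linearly. We then apply a linear deviation bound
to all past epochs at one scale, that of the current epoch. The outcome
is
\[
  \rho\ \le\ \rho/2+G/2,
\]
where $G$ is the bound we want. No numerical estimate passes from one
epoch to the next, and there are no square-root terms to remove. The
induction remembers only that the best classifier has been retained.

Several ingredients are borrowed. The favorable bias of predicted
labels is from \citet{Hsu10} and \citet{Huang15}. We also follow the
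latter in the form of Theorem~\ref{thm:general}, in bounding variances
through the triangle inequality, and in the final passage to regret and
label bounds. The linear form of the inequality of \citet{Freedman75}
appears in \citet{Exp4P} and is used by \citet{Agarwal14}. Truncating
the increments is a classical device~\citep[see][]{FGL12}. Maxima like
$\rho$, for a single i.i.d.\ sample, are familiar from the theory of
shifted or offset processes~\citep{Wegkamp03,LM12,LRS15}. Our
contribution is to take the maximum over time as well, at one
data-dependent scale, so that it controls its own variance.

\section{Preliminaries}

Let $\cH\subseteq\{\pm1\}^{\cX}$ be finite, and let
$(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ copies of $(X,Y)$. Probabilities
and expectations over $(X,Y)$ refer to a fresh example, with the state
of the learner held fixed. Write $\err(h):=\Pr(h(X)\ne Y)$, fix a
minimizer $h^*\in\cH$, and put $\reg(h):=\err(h)-\err(h^*)$. For a
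multiset $S$ of weighted examples, put
\[
  \err(h,S):=\frac1{|S|}\sum_{(x,y,w)\in S}w\,\one(h(x)\ne y),
  \qquad \reg(h,h',S):=\err(h,S)-\err(h',S).
\]
For $A\subseteq\cH$, the set $\dis(A)$ consists of the points on which
two members of $A$ disagree. Logarithms are natural.

\section{Algorithm}
\label{sec:algorithm}

Fix $0<\delta<1/e$ and a schedule $0=\tau_0<3=\tau_1<\dots<\tau_M=n$
with $\tau_{m+1}\le2\tau_m$ for $m\ge1$. Let
\[
  \epsilon_m:=32\log(|\cH|\tau_m/\delta)/\tau_m .
\]
Algorithm~\ref{alg:ac} restates \textsc{AC}.\footnote{The choice
$D_1=\cX$ expresses the rule that the first three labels are always
queried. The proofs are unchanged if the first epoch is run with
$D_1=\dis(\cH)$.} An unqueried label in $D_m$ has weight zero, so the
algorithm never reads it. The parameters obey the conditions of
\citet{Huang15}:
\begin{equation}
\begin{gathered}
  \alpha\ge1,\quad \eta\ge864,\quad \gamma\ge\eta/4,\quad
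  c_1\ge2\alpha\sqrt6,\quad c_2\ge\eta c_1^2/4,\quad c_3\ge1,\\
  0\le\xi\le\frac1{8n\epsilon_M\log n},\qquad
  \beta^2\le\frac{\eta}{864\gamma n\epsilon_M\log n}.
\end{gathered}
\label{eq:constants}
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Active Cover}~\citep{Huang15}}
\label{alg:ac}
\begin{algorithmic}[1]
\STATE Set $A_1:=\cH$, $D_1:=\cX$, $P_1\equiv1$ and $P_{\min,1}:=1$.
Pick any $h_1\in\cH$.
\FOR{$m=1,\dots,M$}
  \FOR{$i=\tau_{m-1}+1,\dots,\tau_m$}
    \IF{$X_i\in D_m$}
      \STATE Query with probability $P_m(X_i)$. Let $\Yt_i:=Y_i$, with
      $W_i:=1/P_m(X_i)$ if queried and $W_i:=0$ if not.
    \ELSE
      \STATE Let $\Yt_i:=h_m(X_i)$ and $W_i:=1$.
    \ENDIF
  \ENDFOR
  \STATE With $\Zt_m:=\{(X_i,\Yt_i,W_i)\}_{i\le\tau_m}$, let $h_{m+1}$
  minimize $\err(\cdot,\Zt_m)$ over $\cH$, and set
  \begin{align*}
    \Delta_m&:=c_1\sqrt{\epsilon_m\err(h_{m+1},\Zt_m)}
      +c_2\epsilon_m\log\tau_m,\\
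    A_{m+1}&:=\{h\in\cH\mid\reg(h,h_{m+1},\Zt_m)\le\gamma\Delta_m\},
    \qquad D_{m+1}:=\dis(A_{m+1}).
  \end{align*}
  \STATE Choose $P_{m+1}\colon\cX\to[0,1]$ subject to
  \eqref{eq:variance} and \eqref{eq:pmin}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Constraints on $P_m$:} For $m\ge2$, every $h\in\cH$ must
satisfy
\begin{align}
  \E_X\left[\frac{\one(h(X)\ne h_m(X),\,X\in D_m)}{P_m(X)}\right]
  &\le2\alpha^2\Pr(h(X)\ne h_m(X),\,X\in D_m)\nonumber\\
  &\quad+2\beta^2\gamma\,\reg(h,h_m,\Zt_{m-1})\,\tau_{m-1}\Delta_{m-1}
  +\xi\tau_{m-1}\Delta_{m-1}^2,
  \label{eq:variance}
\end{align}
and every $x\in D_m$ must satisfy
\begin{equation}
  P_m(x)\ge P_{\min,m}:=\min\left\{
  \frac{c_3}{\sqrt{\tau_{m-1}\err(h_m,\Zt_{m-1})/(n\epsilon_M)}
  +\log\tau_{m-1}},\ \frac12\right\}.
  \label{eq:pmin}
\end{equation}
\textsc{AC} minimizes $\E_X[1/(1-P_m(X))]$ under these constraints. The
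objective plays no role below, and we allow any feasible $P_m$ chosen
before epoch $m$ begins.

\section{Generalization and Label Complexity}

This section states Theorems~1 and~2 of \citet{Huang15} in the form
that we prove.

\subsection{Generalization guarantees}

The noise inside the disagreement regions, and the corresponding
radius, are
\[
  \errbar_m(h^*):=\frac1{\tau_m}\sum_{j=1}^m(\tau_j-\tau_{j-1})
  \Pr(h^*(X)\ne Y,\,X\in D_j),\qquad
  \Delta_m^*:=c_1\sqrt{\epsilon_m\errbar_m(h^*)}+c_2\epsilon_m\log\tau_m .
\]

\begin{theorem}
\label{thm:regret}
In the setting of Section~\ref{sec:algorithm}, with probability at
least $1-\delta$, the following hold simultaneously for $m=1,\dots,M$:
\begin{align}
  \reg(h)&\le10\gamma\Delta_m^*\quad\text{for all }h\in A_{m+1},
  \label{eq:regret}\\
  \reg(h^*,h_{m+1},\Zt_m)&\le\eta\Delta_m/4.
  \label{eq:best}
\end{align}
\end{theorem}

The original statement has $16$ in place of $10$, and also assumes
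$|\cH|/\delta>\sqrt{192}$. Our proof uses only
$\xi\le1/(n\epsilon_M\log n)$, so the last term of \eqref{eq:variance}
may be multiplied by $8$. This leaves room for approximate solvers.

\subsection{Label complexity}

The disagreement coefficient~\citep[see][]{Hanneke14} is
\[
  \theta:=\sup_{r>0}\frac1r
  \Pr\bigl(X\in\dis(\{h\in\cH\mid\Pr(h(X)\ne h^*(X))\le r\})\bigr).
\]

\begin{theorem}
\label{thm:label}
In the same setting, with probability at least $1-\delta$, the number
of queried labels is at most
\[
  4\theta n\,\errbar_M(h^*)+40\gamma\theta n\Delta_M^*\log n
  +3+\log(4/\delta).
\]
\end{theorem}

This is an explicit form of the original bound. The second term is
$\theta\cdot\tilde{O}\bigl(\sqrt{n\,\errbar_M(h^*)\log(|\cH|/\delta)}
+\log(|\cH|/\delta)\bigr)$, and the last two add up to less than
$4\log(8(\log n)/\delta)$. Appendix~\ref{app:label} derives it from the
generalization analysis.

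\section{Analysis of generalization ability}
\label{sec:analysis}

We first record two lemmas, one on bias and one on deviations. The rest
of the argument is deterministic.

\subsection{Framework for generalization analysis}

Let $n_j:=\tau_j-\tau_{j-1}$. Since $u\le\log_2(1+u)$ on $[0,1]$, the
schedule satisfies
\begin{equation}
  \sum_{j=2}^m\frac{n_j}{\tau_{j-1}}
  \le\sum_{j=2}^m\log_2\frac{\tau_j}{\tau_{j-1}}\le2\log\tau_m .
  \label{eq:harmonic}
\end{equation}
Let $p_j$ equal $P_j$ on $D_j$ and $1$ elsewhere. The error of $h$ on
the labels used in epoch $j$ is
\[
  \mu_j(h):=\Pr(h(X)\ne Y,\,X\in D_j)+\Pr(h(X)\ne h_j(X),\,X\notin D_j).
\]
When two classifiers disagree, one of them misses this label, so
\begin{equation}
  \Pr(h(X)\ne h'(X))\le\mu_j(h)+\mu_j(h').
  \label{eq:triangle}
\end{equation}
We work with sums instead of averages. With
$\Lh_m(h):=\tau_m\err(h,\Zt_m)$, the cumulative regret, noise and
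variance are
\begin{align*}
  \Rh_m(h)&:=\Lh_m(h)-\Lh_m(h^*),&
  R_m(h)&:=\sum_{j\le m}n_j\bigl(\mu_j(h)-\mu_j(h^*)\bigr),\\
  \Nh_m&:=\min_{h\in\cH}\Lh_m(h)=\Lh_m(h_{m+1}),&
  N_m&:=\sum_{j\le m}n_j\,\mu_j(h^*),\\
  &&V_m(h)&:=\sum_{j\le m}n_j\,
  \E_X\left[\frac{\one(h(X)\ne h_j(X))}{p_j(X)}\right].
\end{align*}
Finally, put
\[
  B_m:=\max_{j\le m}1/P_{\min,j},\qquad
  \Lambda_m:=\tau_m\epsilon_m,\qquad
  T_m:=\tau_m\Delta_m=c_1\sqrt{\Lambda_m\Nh_m}+c_2\Lambda_m\log\tau_m .
\]
Because losses are nonnegative, $\Nh_m$, $N_m$, $V_m(h)$, $B_m$,
$\Lambda_m$ and $T_m$ are all nondecreasing in $m$. Also
$32\le\Lambda_m\le n\epsilon_M$ and $\log\tau_m>1$.

\begin{lemma}[Favorable bias]
\label{lem:bias}
If $h^*\in A_j$, then $\mu_j(h^*)=\Pr(h^*(X)\ne Y,\,X\in D_j)$, and
$\mu_j(h)-\mu_j(h^*)\ge\reg(h)$ for all $h\in\cH$, with equality for
$h\in A_j$.
\end{lemma}

\begin{proof}
On $D_j$ the label used is $Y$. Off $D_j$ it is $h_j(X)=h^*(X)$, so
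$h^*$ has no loss there, and the excess loss of $h$ is
$\one(h(X)\ne h^*(X))\ge\one(h(X)\ne Y)-\one(h^*(X)\ne Y)$. For
$h\in A_j$, both sides vanish off $D_j$.
\end{proof}

The deviation bound holds for all scales $k$ at once, which lets us
choose $k$ after seeing the data. It is proved in
Appendix~\ref{app:deviation}.

\begin{lemma}[Linear deviation bounds]
\label{lem:deviation}
There is an event $\cE$ of probability at least $1-\delta/2$ on which,
for all $m\le M$, all $h\in\cH$ and all real $k\ge B_m$,
\[
  |\Rh_m(h)-R_m(h)|\le\frac{V_m(h)+V_m(h^*)}{k}+\frac{k\Lambda_m}{4},
  \qquad
  |\Lh_m(h^*)-N_m|\le\frac{B_mN_m}{k}+\frac{k\Lambda_m}{4}.
\]
\end{lemma}

\subsection{Proofs of main results}

Theorem~\ref{thm:regret} follows from the next statement. Dividing by
$\tau_m$ and combining the last two bounds also recovers Theorem~5 of
\citet{Huang15}.

\begin{theorem}
\label{thm:general}
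Let $G_m:=\eta T_m/4$. On $\cE$, for all $m\le M$ and $h\in\cH$, we
have $h^*\in A_{m+1}$ and
\begin{align}
  |\Rh_m(h)-R_m(h)|&\le R_m(h)/2+G_m,\label{eq:a}\\
  \Lh_m(h^*)-\Nh_m&\le G_m,\label{eq:b}\\
  |\Lh_m(h^*)-N_m|&\le N_m/2+G_m/4.\label{eq:c}
\end{align}
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:general}}

We have $h^*\in A_1$, and \eqref{eq:b} implies $h^*\in A_{m+1}$ because
$\gamma\ge\eta/4$. It therefore suffices to fix $m$ and prove the three
bounds assuming only that $h^*\in A_1,\dots,A_m$. Under this
assumption, Lemma~\ref{lem:bias} gives
\begin{equation}
  0\le\tau_j\reg(h)\le R_j(h)\le R_s(h)\qquad(j\le s\le m).
  \label{eq:monotone}
\end{equation}
Drop the subscript $m$ from $B,\Lambda,T,G,N,\Nh$, and write
$\ell:=\log\tau_m$.

\paragraph{The scale.} Put
$\kappa:=G/(216\Lambda)=\eta T/(864\Lambda)$. Since $\eta\ge864$,
\[
  \kappa\ge T/\Lambda=c_1\sqrt{\Nh/\Lambda}+c_2\ell
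  \qquad\text{and}\qquad
  \kappa G\ge T^2/\Lambda\ge c_1^2\Nh+c_2^2\Lambda .
\]
By \eqref{eq:pmin} we have $B\le\sqrt{\Nh/\Lambda}+2\ell$. By
\eqref{eq:constants} we have $c_1\ge\alpha$, $c_2\ge2\alpha^2$,
$\beta^2\gamma\ell\le\eta/(864\Lambda)$ and $\xi\ell\le1/\Lambda$.
Hence
\begin{equation}
  \max\{B,\ \alpha^2\ell,\ \beta^2\gamma T\ell\}\le\kappa,
  \qquad
  \max\{3,\ \alpha^2\Nh,\ \xi T^2\ell\}\le\kappa G .
  \label{eq:scale}
\end{equation}
We use Lemma~\ref{lem:deviation} with $k=216\kappa$ at \emph{every}
epoch $s\le m$. This is allowed since $k\ge B\ge B_s$, and it makes
$k\Lambda_s/4\le G/4$. The second bound of the lemma now gives
\eqref{eq:c}.

\paragraph{The unknown.} Define
\[
  \rho:=\max_{s\le m,\ h\in\cH}
  \Bigl\{|\Rh_s(h)-R_s(h)|-R_s(h)/2\Bigr\}.
\]
It is finite, and taking $h=h^*$ shows that it is nonnegative. For
$j\le m$, the empirical minimizer satisfies
\[
  R_j(h_{j+1})/2-\rho\ \le\ \Rh_j(h_{j+1})\ =\ \Nh_j-\Lh_j(h^*)\ \le\ 0 .
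\]
Together with \eqref{eq:monotone} and
$\Rh_j(h)\le\frac32R_j(h)+\rho$, this yields
\begin{equation}
  \reg(h_{j+1})\le\frac{2\rho}{\tau_j},\qquad
  \Lh_j(h^*)-\Nh_j\le\rho,\qquad
  \Lh_j(h)-\Nh_j\le\frac32R_j(h)+2\rho .
  \label{eq:history}
\end{equation}
So both \eqref{eq:a} and \eqref{eq:b} will follow from $\rho\le G$. The
middle bound and \eqref{eq:c} also give $N\le2\Nh+2\rho+G/2$.

\paragraph{The inequality.} Fix $h\in\cH$ and $s\le m$. For
$2\le j\le s$, add $\Pr(h(X)\ne h_j(X),\,X\notin D_j)$ to both sides of
the constraint \eqref{eq:variance} for epoch $j$. As $2\alpha^2\ge1$
and $T_{j-1}\le T$, we get
\begin{align*}
  \E_X\left[\frac{\one(h(X)\ne h_j(X))}{p_j(X)}\right]
  &\le2\alpha^2\Pr(h(X)\ne h_j(X))
   +\frac{2\beta^2\gamma T\,(\Lh_{j-1}(h)-\Nh_{j-1})+\xi T^2}{\tau_{j-1}}\\
  &\le2\alpha^2\bigl(\mu_j(h)+\mu_j(h^*)\bigr)
   +\frac{4\alpha^2\rho+\beta^2\gamma T\,(3R_s(h)+4\rho)+\xi T^2}{\tau_{j-1}} .
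\end{align*}
The second line uses \eqref{eq:triangle}, the equality
$\mu_j(h_j)=\mu_j(h^*)+\reg(h_j)$ from Lemma~\ref{lem:bias}, and then
\eqref{eq:history} and \eqref{eq:monotone}. Multiply by $n_j$ and sum
using \eqref{eq:harmonic}. The first epoch contributes at most $3$.
With the bound on $N$ and \eqref{eq:scale}, term by term,
\begin{align*}
  V_s(h)&\le3+2\alpha^2\bigl(R_s(h)+2N\bigr)
   +2\ell\bigl(4\alpha^2\rho+\beta^2\gamma T\,(3R_s(h)+4\rho)+\xi T^2\bigr)\\
  &\le\kappa G+\kappa\bigl(2R_s(h)+8\rho+10G\bigr)
   +\kappa\bigl(6R_s(h)+16\rho+2G\bigr)\\
  &=\kappa\bigl(8R_s(h)+24\rho+13G\bigr).
\end{align*}
The same bound holds for $h^*$, where $R_s(h^*)=0$. By
Lemma~\ref{lem:deviation},
\[
  |\Rh_s(h)-R_s(h)|\le\frac{8R_s(h)+48\rho+26G}{216}+\frac G4
  \le\frac{R_s(h)}2+\frac\rho2+\frac G2 .
\]
Subtracting $R_s(h)/2$ and maximizing over $s$ and $h$ gives
$\rho\le\rho/2+G/2$, that is, $\rho\le G$. \qed

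\subsubsection{Proof of Theorem~\ref{thm:regret}}

Work on $\cE$, with the same abbreviations. The bound \eqref{eq:best}
is \eqref{eq:b} divided by $\tau_m$. If $h\in A_{m+1}$, then
$\Rh_m(h)\le\Lh_m(h)-\Nh\le\gamma T$, so \eqref{eq:monotone} and
\eqref{eq:a} give
\[
  \tau_m\reg(h)\le R_m(h)\le2(\gamma T+G)\le4\gamma T .
\]
It remains to compare $T$ with $\tau_m\Delta_m^*$. By
Lemma~\ref{lem:bias}, $N=\tau_m\errbar_m(h^*)$. By \eqref{eq:c},
$\Nh\le\Lh_m(h^*)\le\frac32N+\frac14G$. Moreover,
$c_1^2\Lambda G\le c_2\Lambda T\le T^2$. Therefore
\[
  T\le c_1\sqrt{\tfrac32\Lambda N}+\tfrac12c_1\sqrt{\Lambda G}
  +c_2\Lambda\ell\le\tfrac54\tau_m\Delta_m^*+\tfrac12T .
\]
Thus $T\le\frac52\tau_m\Delta_m^*$, and \eqref{eq:regret} follows. \qed

\section{Conclusion}

The constraints of \textsc{Active Cover} make the variance of each
regret estimate at most $\kappa$ times a linear combination of the
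regret, the worst offset deviation so far, and the current radius. Once
the deviation bound is also written linearly, the generalization
theorem comes down to solving for that deviation. We have treated only
the statistical guarantees. The computation of $P_m$ with an ERM oracle
is a separate result, for which we refer to
\citet[Section~5]{Huang15}.

\appendix

\section{Deviation bound}
\label{app:deviation}

Write $\E_i$ for expectation given everything that precedes example
$i$. Let $U_1,\dots,U_t$ be a bounded adapted sequence, and fix
$k,x>0$. For every real $u$ we have $e^{\min(u,1)}\le1+u+u^2$, so
\[
  \E_i\exp\bigl(\min(U_i/k,1)-\E_i[U_i]/k-\E_i[U_i^2]/k^2\bigr)\le1 .
\]
The product of these exponentials has mean at most $1$. Apply Markov's
inequality to it, for $U_i$ and for $-U_i$. Outside an event of
probability $2e^{-x}$,
\begin{equation}
  \max_{i\le t}|U_i|\le k\quad\Longrightarrow\quad
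  \Bigl|\sum_{i\le t}(U_i-\E_i[U_i])\Bigr|
  \le\frac1k\sum_{i\le t}\E_i[U_i^2]+kx .
  \label{eq:chernoff}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
First, $B_m\le\tau_m$ always. This is true for $m=1$. If it is true for
$m$, then $\Nh_m\le\tau_m^2$, and \eqref{eq:pmin} gives
$1/P_{\min,m+1}\le\max\{2,\ \tau_m/\sqrt{32}+\log\tau_m\}\le\tau_m$.

Take $t=\tau_m$ and consider the $|\cH|+1$ sequences
\[
  U_i=W_i\bigl(\one(h(X_i)\ne\Yt_i)-\one(h^*(X_i)\ne\Yt_i)\bigr)
  \quad(h\in\cH),\qquad
  U_i=W_i\,\one(h^*(X_i)\ne\Yt_i).
\]
All satisfy $|U_i|\le B_m$. For $i$ in epoch $j$, given the past and
$(X_i,Y_i)$, the weight $W_i$ has mean $1$ and second moment
$1/p_j(X_i)$. The centered sums are therefore $\Rh_m(h)-R_m(h)$ and
$\Lh_m(h^*)-N_m$. The sums $\sum_i\E_i[U_i^2]$ are at most
$V_m(h)+V_m(h^*)$ and $B_mN_m$ respectively, because
$\one(h\ne h^*)\le\one(h\ne h_j)+\one(h^*\ne h_j)$ and $1/p_j\le B_m$.

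Let $\cE$ be the event that \eqref{eq:chernoff} holds with
$x=\Lambda_m/8$ for every $m$, each of these sequences, and every
integer $1\le k\le\tau_m^2$. It fails with probability at most
\[
  \sum_m2(|\cH|+1)\tau_m^2\Bigl(\frac{\delta}{|\cH|\tau_m}\Bigr)^4
  \le4\delta^4\sum_{\tau\ge3}\tau^{-2}\le\frac\delta2 .
\]
On $\cE$, the claim for real $k\in[B_m,\tau_m^2]$ follows by using the
integer $\lceil k\rceil\le2k$. For $k>\tau_m^2$ it holds because the
centered sums are at most $2\tau_m^2\le k\Lambda_m/4$ in absolute
value.
\end{proof}

\section{Label Complexity}
\label{app:label}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
On $\cE$, take $j\ge2$ and $h\in A_j$. By \eqref{eq:triangle},
Lemma~\ref{lem:bias}, \eqref{eq:regret}, and the fact that
$\tau_m\Delta_m^*$ is nondecreasing,
\[
  \Pr(h(X)\ne h^*(X))\le2\mu_j(h^*)+\reg(h)
  \le2\mu_j(h^*)+10\gamma n\Delta_M^*/\tau_{j-1}.
\]
So $\Pr(X\in D_j)$ is at most $\theta$ times the right-hand side.
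Summing with \eqref{eq:harmonic},
\[
  \sum_{j=2}^Mn_j\Pr(X\in D_j)
  \le2\theta n\,\errbar_M(h^*)+20\gamma\theta n\Delta_M^*\log n .
\]
Now apply \eqref{eq:chernoff}, with $k=1$ and $x=\log(4/\delta)$, to
the query indicators of examples $4,\dots,n$. With probability at least
$1-\delta/2$, the total number of queries is at most
$3+2\sum_{j\ge2}n_j\Pr(X\in D_j)+\log(4/\delta)$. Intersecting this
event with $\cE$ proves the theorem.
\end{proof}

\end{document}
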